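# Posterior propriety for two-piece linear regression by a single change of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rubio and Yu on the existence of the posterior distribution in linear regression with two-piece scale mixtures of normal errors and an improper prior. Given the mixing variables, one rescaling of the scale parameter turns the two-piece likelihood into a multiple of the symmetric one. The rescaling factor is a weighted mean of the two scale factors of the errors. The necessary and the sufficient conditions then follow together, because a mean lies between the minimum and the maximum. The same identity shows that the sufficient conditions are also necessary when the model has an intercept.

**Keywords:** Improper prior; marginal likelihood; posterior propriety; scale mixtures of normals; two-piece distributions.

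**Classification codes:** 62F15; 62J05; 62N01.

## 1. Introduction

Regression errors are often skewed or heavy tailed. A convenient way to model both features is to take a scale mixture of normals (SMN) and stretch its two halves by different factors. This gives the two-piece SMN family [1, 2, 5].

When such a model is combined with an improper prior, the existence of the posterior has to be checked. Symmetric SMN errors were treated in [3]. For two-piece errors and the prior $\sigma^{-1}$ on the scale, Fernández and Steel [2] reduced the question to the symmetric case. Reductions of this type were later obtained for location-scale models [9], mixed models [8, 10] and mean-centred errors [4]. Rubio and Yu [11] gave necessary conditions and sufficient conditions for linear regression models (LRMs) with the prior $\sigma^{-q}$ and any parameterisation of the skewness.

The standard argument for such results goes back to [2] and is written out, for random effects, in the appendix of [8]. It uses unimodality to bound the two-piece density from below by a symmetric one, rescales $\sigma$, and factorises the resulting integral. It then repeats these steps with an upper bound and a different rescaling. We take this argument as the point of comparison. The proof in [11] is in a separate supplement, which we have not consulted.

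In this paper, we prove Theorem 1 of [11], at full strength, from one equality. No density is bounded, and there is only one change of variable. Two known ideas are involved. First, a power prior on $\sigma$ absorbs a latent scale factor common to all the observations; see [6] and [10, Remark 1]. Second, the two-piece normal likelihood depends on the residuals through an asymmetric sum of squares; see, for instance, [7]. Our observation is that the common factor may depend on the residuals, provided it does not depend on $\sigma$. It can then absorb all of the skewness.

Section 2 fixes the notation. Section 3 states the theorem and a sharpening for models with an intercept. Section 4 records the consequence for censored data, and Section 5 compares the two arguments. All proofs are in the Appendix.

## 2. Background on two-piece distributions

Let $\phi$ be the standard normal density. A SMN with shape parameter $\delta\in\Delta$ is a density of the form
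$$
f(z\mid\delta)=\int_0^\infty \tau^{1/2}\phi(\tau^{1/2}z)\,dG(\tau\mid\delta), \tag{1}
$$
where $G(\cdot\mid\delta)$ is a probability distribution on $(0,\infty)$.

Let $a=a(\gamma)$ and $b=b(\gamma)$ be positive measurable functions of a skewness parameter $\gamma\in\Gamma$. The two-piece distribution $\mathrm{TP}(0,\sigma,\delta,\gamma;f)$, with mode $0$ and scale $\sigma>0$, has density
$$
g(z\mid\sigma,\delta,\gamma)=\frac{2}{\sigma(a+b)}\,f\!\left(\frac{z}{\sigma c(z)}\,\Big|\,\delta\right),
\qquad
c(z)=\begin{cases}a,& z\ge 0,\\ b,& z<0.\end{cases} \tag{2}
$$
We write $h=\min\{a,b\}$ and $H=\max\{a,b\}$. Two usual choices are $(a,b)=(1-\gamma,1+\gamma)$, from [5], and $(a,b)=(\gamma,1/\gamma)$, from [2].

## 3. Linear regression with two-piece errors

We observe $n\geq1$ responses
$$
y_j=\mathbf x_j^\top\boldsymbol\beta+\varepsilon_j,\qquad
\varepsilon_j\overset{i.i.d.}{\sim}\mathrm{TP}(0,\sigma,\delta,\gamma;f), \tag{3}
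$$
where $\boldsymbol\beta\in\mathbb R^p$, $f$ is a SMN, and the $\mathbf x_j^\top$ are the rows of a known matrix $\mathbf X$. The prior is
$$
\pi(\boldsymbol\beta,\sigma,\delta,\gamma)\propto\sigma^{-q}\,\pi(\delta)\,\pi(\gamma), \tag{4}
$$
with $q\ge0$ and with $\pi(\delta)$ and $\pi(\gamma)$ proper. The marginal likelihood is the integral of the likelihood against (4). The posterior is proper when this integral is positive and finite.

**Theorem 1** (Rubio and Yu [11]). *For the model (3)–(4) and any sample $\mathbf y\in\mathbb R^n$, define three conditions:*

(i) *The LRM with symmetric error density $\sigma^{-1}f(\cdot/\sigma\mid\delta)$ and prior $\sigma^{-q}\pi(\delta)$ has a proper posterior.*

(ii) $\displaystyle I_h:=\int_\Gamma\frac{h^{\,n+q-1}}{(a+b)^n}\,\pi(\gamma)\,d\gamma<\infty.$

(iii) $\displaystyle I_H:=\int_\Gamma\frac{H^{\,n+q-1}}{(a+b)^n}\,\pi(\gamma)\,d\gamma<\infty.$

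*If the posterior of $(\boldsymbol\beta,\sigma,\delta,\gamma)$ is proper, then (i) and (ii) hold. If (i) and (iii) hold, then it is proper.*

The proof explains why (ii) and (iii) have the same form. Up to a factor $2^n$, the marginal likelihood is exactly the integral of $M^{n+q-1}/(a+b)^n$ against $\pi(\gamma)$ and the unnormalised symmetric posterior, where $M$ is a weighted mean of $a$ and $b$. The two conditions correspond to the extreme values of this mean.

When the model has an intercept, both extremes are attained on sets of positive measure, and the gap in Theorem 1 closes.

**Corollary 1.** *Suppose that $(1,\dots,1)^\top$ lies in the column space of $\mathbf X$. Then the posterior is proper if and only if (i) and (iii) hold. For any design, (iii) is equivalent to*
$$
\int_\Gamma (a+b)^{q-1}\,\pi(\gamma)\,d\gamma<\infty. \tag{5}
$$

Moment conditions like (5) appear as sufficient conditions in [8, Theorem 1] and [10, Theorem 4]. We are not aware of an earlier proof of their necessity. For general designs the gap remains, since the symmetric likelihood, the parameterisation and the prior do not by themselves determine whether the posterior exists.

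**Example 1.** *Let $n=2$, $p=1$, $q=2$, $f=\phi$ and $(a,b)=(\gamma,1/\gamma)$, with $\gamma$ uniform on $(0,1)$. The data sets*
$$
\text{(A)}\ \ \mathbf X=(1,1)^\top,\ \mathbf y=(1,-1)^\top,
\qquad
\text{(B)}\ \ \mathbf X=(1,-1)^\top,\ \mathbf y=(1,1)^\top
$$
*have the same symmetric likelihood. For both, (i) and (ii) hold and (iii) fails. The posterior is improper for (A) and proper for (B).*

## 4. Accelerated failure time models

In survival analysis, (3) is applied to the logarithms of survival times, some of which may be censored. As in [11, Theorem 2], it is enough to examine the uncensored ones.

**Corollary 2.** *Suppose that $n_o\ge1$ responses are uncensored, and that (i) and (iii) hold for this subsample, with $n_o$ in place of $n$. Then the posterior given the whole sample is proper.*

## 5. Discussion

The standard argument estimates the marginal likelihood twice, and each estimate has its own density bound and its own change of variable. The present argument computes it once. It uses only the definition (1), Tonelli's theorem and a linear substitution, and its only inequality is $h\le M\le H$.

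The standard argument is itself short, so the saving in length is modest. The simplification is in the structure: necessity and sufficiency are read from the same formula. Because that formula is exact, it also gives Corollary 1 and Example 1, which the two bounds alone do not decide.

Normality enters only because a product of normal densities depends on its arguments through their Euclidean norm. A product of uniform densities on $(-1,1)$ depends on them through the maximum norm. Defining $M$ by that norm gives the same proof for scale mixtures of uniform densities.

## Appendix: Proofs

All integrands are nonnegative, so integrals take values in $[0,\infty]$ and may be computed in any order. Write $r_j=y_j-\mathbf x_j^\top\boldsymbol\beta$ and $c_j=c(r_j)\in\{a,b\}$. Let $P$ be the law of $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ when $\delta\sim\pi(\delta)$ and, given $\delta$, the $\tau_j$ are i.i.d. from $G(\cdot\mid\delta)$.

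### Proof of Theorem 1

By (1) and (2), the marginal likelihood is
$$
m=\int\Big(\frac{2}{a+b}\Big)^{n}\prod_{j=1}^n\tau_j^{1/2}\phi\Big(\frac{\tau_j^{1/2}r_j}{\sigma c_j}\Big)\,
\frac{d\sigma}{\sigma^{n+q}}\,d\boldsymbol\beta\,dP(\boldsymbol\tau)\,\pi(\gamma)\,d\gamma. \tag{6}
$$
Define $M=M(\boldsymbol\beta,\boldsymbol\tau,\gamma)>0$ by the weighted average
$$
M^{-2}=\frac{\sum_j\tau_jr_j^2\,c_j^{-2}}{\sum_j\tau_jr_j^2}, \tag{7}
$$
with $M=a$ if all the $r_j$ vanish. Thus $h\le M\le H$.

Replacing every $c_j$ by $M$ preserves $\sum_j\tau_jr_j^2c_j^{-2}$, and hence the product in (6). Since $M$ does not depend on $\sigma$, the substitution $s=\sigma M$ in the innermost integral gives
$$
m=2^n\int_\Gamma\int\frac{M^{\,n+q-1}}{(a+b)^n}\,d\nu\;\pi(\gamma)\,d\gamma,
\qquad
d\nu=\prod_{j=1}^n\tau_j^{1/2}\phi\Big(\frac{\tau_j^{1/2}r_j}{s}\Big)\frac{ds}{s^{n+q}}\,d\boldsymbol\beta\,dP(\boldsymbol\tau). \tag{8}
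$$
By (1), the total mass of $\nu$ is the marginal likelihood $m_0$ of the symmetric model. As $n+q-1\ge0$,
$$
2^n m_0\,I_h\;\le\; m\;\le\;2^n m_0\,I_H .
$$
Both $m_0$ and $I_h$ are positive, and (i) says that $m_0<\infty$. Both assertions follow. $\square$

### Proof of Corollary 1

Sufficiency, and the necessity of (i), are part of Theorem 1. Let $B_+$ be the set of $\boldsymbol\beta$ for which all the residuals are positive, and $B_-$ the set for which all are negative. These sets are open. They are nonempty because the intercept shifts all the residuals by any common amount. Hence the events $\{\boldsymbol\beta\in B_+\}$ and $\{\boldsymbol\beta\in B_-\}$ both have $\nu$-measure at least some $\kappa>0$, which does not depend on $\gamma$.

By (7), $M=a$ on $B_+$ and $M=b$ on $B_-$. For each $\gamma$, therefore, $M=H$ on one of these sets, and (8) gives $m\ge2^n\kappa I_H$. So (iii) is necessary.

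The equivalence of (iii) and (5) follows from $(a+b)/2\le H\le a+b$. $\square$

### Proof of Example 1

The residuals are $(1-\beta,-1-\beta)$ in (A) and $(1-\beta,1+\beta)$ in (B). Their sum of squares is $2(1+\beta^2)$ in both cases, so the symmetric likelihoods agree. Integrating out the scale gives
$$
m_0\propto\int_{\mathbb R}(1+\beta^2)^{-3/2}\,d\beta<\infty.
$$
Since $h=a=\gamma$ and $H=1/\gamma$,
$$
I_h=\int_0^1\frac{\gamma^5\,d\gamma}{(1+\gamma^2)^2}<\infty,
\qquad
I_H=\int_0^1\frac{d\gamma}{\gamma(1+\gamma^2)^2}=\infty .
$$
Design (A) has an intercept, so its posterior is improper by Corollary 1.

In (B), one residual equals $1+|\beta|$. It is positive and carries at least half of the weight in (7). Hence $M\le\sqrt2\,a=\sqrt2\,h$, and (8) gives $m\le 2^{7/2}m_0I_h<\infty$. $\square$

### Proof of Corollary 2

Each censored response multiplies the likelihood by the probability of a nondegenerate interval, which lies in $(0,1]$. The marginal likelihood of the whole sample is therefore positive and at most that of the uncensored subsample. The latter is finite by Theorem 1. $\square$
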